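# On the dual network exterior point simplex algorithm with random costs: a superpolynomial lower bound on fixed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual network exterior point simplex algorithm (DNEPSA) solves the uncapacitated minimum cost network flow problem from any dual feasible tree. On $n$ nodes its run consists of at most $n$ pieces of parametric paths. With uniformly random costs, every such path that is specified in advance has polynomial expected length. We prove that the run itself can be superpolynomially long. There is a constant $\gamma>0$ such that, for every large $n$, one can construct a network, integer supplies of polynomial bit length and a starting tree with the following property. If all arc costs are then drawn independently and uniformly from $[0,1]$, with probability tending to one the tree is dual feasible and DNEPSA performs at least $2^{n^\gamma}$ iterations. The network makes the algorithm measure its own random costs and cancel them. We also show that one change to the algorithm gives $O(\phi mn\log n)$ expected iterations on $m$ arcs, for any fixed starting tree, nondegenerate supplies, and independent costs in $[0,1]$ with densities at most $\phi$.

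**Keywords.** Network flows, exterior point simplex algorithm, average-case complexity, smoothed analysis.

**Mathematics Subject Classification.** 90C27, 90B10, 90C05, 68Q25.

## 1. Introduction

Pivoting algorithms for the minimum cost network flow problem (MCNFP) are usually much faster than their worst cases suggest. Exterior point algorithms, which go back to Paparrizos [11], are allowed to visit trees that are neither primal nor dual feasible. Geranis, Paparrizos and Sifaleras [6, 7] developed such an algorithm, DNEPSA, and proved it correct. From experiments on random instances they estimated its number of iterations as $O(n\log m)$, for $n$ nodes and $m$ arcs. They asked for a rigorous complexity analysis and for a study of pathological instances such as those of Zadeh [14].

There is good reason to expect that random costs destroy all pathological instances of DNEPSA. The algorithm keeps a shrinking set $I_-$ of arcs with negative flow. While this set is unchanged, it follows a parametric path in the sense of Gass and Saaty [5]. Parametric paths are the basis of the smoothed analysis of Spielman and Teng [13].

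For networks, the closest result is due to Brunsch, Cornelissen, Manthey, Röglin and Rösner [1]. In their model the network and the supplies are arbitrary, and the costs are independent, lie in $[0,1]$ and have densities at most $\phi$. They proved that the successive shortest path algorithm, which is exponential on Zadeh's networks, needs $O(mn\phi)$ augmentations in expectation. They also proved a lower bound $\Omega(m\min\{n,\phi\}\phi)$, and Cornelissen and Manthey [3] obtained the same lower bound for the network simplex algorithm. All these bounds are polynomial in $n$ and $\phi$.

In this paper we prove two results in the same model.

(i) On suitable networks, with suitable supplies and starting trees, DNEPSA performs at least $2^{n^\gamma}$ iterations with high probability, already for $\phi=1$ (Theorem 6.1). Everything except the costs is fixed before the costs are drawn.

(ii) If arcs that have left $I_-$ may return to it, the expected number of iterations is $O(\phi mn\log n)$, for every fixed starting tree and all nondegenerate supplies (Theorem 7.1).

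We know of no earlier superpolynomial lower bound for a parametric network algorithm with uniformly random costs. Our networks are specially designed, so (i) does not contradict the measurements in [7].

Christ and Yannakakis [2] obtained superpolynomial smoothed lower bounds for policy iteration from instances whose runs survive perturbation. That approach cannot work here: by the proof of (ii), a run whose sets $I_-$ are prescribed in advance is short. We use $I_-$ instead as a write-once memory. The algorithm records comparisons between random path costs and then selects paths whose noise cancels to exponential accuracy. Finding such paths is a subset sum problem. The paths found at one accuracy are assembled into a counter, and this counter solves the subset sum problems for the next accuracy by exhaustive search.

Several ingredients have precedents. Circuits were simulated by geometrically decreasing flows in [8]. Our counter is a form of Zadeh's doubling construction [14], and Disser and Skutella [4] used such counters, with exact costs, to solve NP-hard problems. The exponential density of random subset sums is known from [9, 10]. Our measuring loop is that of a cyclic analog-to-digital converter.

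Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 shows that DNEPSA can operate a noisy circuit under the control of a program, and Section 5 supplies the circuit and the program. Sections 6 and 7 prove (i) and (ii). Section 8 lists open questions.

## 2. Problem statement and notation

Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs, and let the supplies $b_i$ sum to zero. The MCNFP is

$$\min\sum_{(i,j)\in A}c_{ij}x_{ij}\quad\text{subject to}\quad\sum_{(i,j)\in A}x_{ij}-\sum_{(j,i)\in A}x_{ji}=b_i\ \ (i\in N),\qquad x\ge0 .$$

The supplies are *nondegenerate* if no nonempty proper subset of $N$ has total supply zero. The costs are *generic* if they are linearly independent over the rationals. Independent costs with densities are generic almost surely.

A spanning tree $T$ determines a flow $x$ that satisfies the equations and vanishes outside $T$. For nondegenerate supplies, every tree arc has nonzero flow. We write $I_-(T)$ and $I_+(T)$ for the tree arcs with negative and positive flow.

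A potential $\pi$ has reduced costs $y_{ij}=c_{ij}-\pi_i+\pi_j$. For $\alpha\ge0$, let $\pi^T(\alpha)$ be the potential that vanishes at a fixed node and satisfies

$$y_e=\alpha\quad(e\in I_-(T)),\qquad y_e=0\quad(e\in I_+(T)).\tag{2.1}$$

Its reduced costs have the form $y=s+\alpha d$. Here $s$ is the usual reduced cost vector of $T$, and $d$ is the integer direction vector of [7]. The tree is *dual feasible* if $s\ge0$. We refer to $\alpha$ as *time*.

## 3. Algorithm description

For nondegenerate supplies, DNEPSA reads as follows [7].

**Step 0 (Initialization).** Take a dual feasible tree $T$.

**Step 1 (Termination).** If $I_-=\emptyset$, then $T$ is optimal. Otherwise let $J_-=\{e\notin T:s_e\ge0,\ d_e<0\}$. If $J_-=\emptyset$, the problem is infeasible.

**Step 2 (Entering arc).** Choose $e\in J_-$ minimizing $s_e/(-d_e)$.

**Step 3 (Leaving arc).** Send flow around the cycle of $T+e$, in the direction of $e$, until the flow on a tree arc $f$ becomes zero.

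**Step 4 (Pivot).** Replace $T$ by $T+e-f$ and return to Step 1.

An arc that has left $I_-$ may enter the tree again, but only with positive flow. The next theorem lets us identify a run by describing its potentials.

**Theorem 3.1.** *Let $b$ be nondegenerate and $c$ generic. Let $0=\alpha_0<\dots<\alpha_{r+1}$, and let $T_0,\dots,T_r$ be spanning trees with $T_t\ne T_{t-1}$, such that*

*(a) $\pi^{T_t}(\alpha)$ has $y\ge0$ for $\alpha_t\le\alpha\le\alpha_{t+1}$;*

*(b) $\pi^{T_{t-1}}(\alpha_t)=\pi^{T_t}(\alpha_t)$;*

*(c) $I_-(T_t)\subseteq I_-(T_{t-1})$.*

*Then $T_0$ is dual feasible, and the first $r$ iterations of DNEPSA from $T_0$ produce $T_1,\dots,T_r$, without ties.*

*Proof.* Condition (a) at $\alpha=0$ gives dual feasibility. Let $s,d$ belong to $T_{t-1}$, and let $e\in T_t\setminus T_{t-1}$. By (c), $e\in I_+(T_t)$, so (b) gives $s_e+\alpha_td_e=0$. Genericity gives $s_e\neq0$, hence $d_e\ne0$. Condition (a) then gives $d_e<0$ and $s_e>0$.

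If another nonbasic arc $e'$ had $y_{e'}=0$ at $\alpha_t$, then $d_{e'}s_e=d_es_{e'}$ would be a nontrivial integer relation between the costs. Hence $T_t=T_{t-1}+e-f$ for some $f$, and by (a) the arc $e$ is the unique minimizer in Step 2.

The flow of $T_t$ is obtained by sending a positive amount around the cycle of $e$. By (b) and (2.1), every arc common to the two trees keeps its sign. Thus $f$ is the only arc whose flow reaches zero, and Step 3 selects it. □

## 4. Simulation of a controlled circuit

A *board* is an acyclic directed multigraph with two sources: the *ground*, with signal $0$, and the *input*, with signal $\xi\in\mathbb R$. Every other vertex is a min gate or a max gate. Two gates $o^+,o^-$ are outputs. Every edge has an integer *nominal shift*. Its *true shift* is the nominal shift plus an independent standard normal noise, drawn once and for all.

A *configuration* enables a nonempty set of incoming edges at every gate. An enabled edge offers the signal at its tail plus its true shift. The signal of a gate is the minimum or maximum of the offers it receives. A configuration is *static* if it enables exactly one edge at each gate and no edge leaving the input.

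Fix an integer $R>0$. A configuration *has $P$ patterns* if there are a set of gates and $P$ values of $\xi\in[-R,R]$ such that these gates have unique winning edges at each value, and the $P$ lists of winners are different.

A *controller* is a deterministic algorithm that does not see the noise. It submits configurations, called *queries*, and receives one bit for each. For a fixed unknown *offset* $C$, let

$$M(\xi)=\text{signal}(o^+)-\text{signal}(o^-)+C .$$

The answer must be $1$ if $M(\xi)\ge0$ for some $\xi\in[-R,R]$. It must be $0$ if $M(\xi)<0$ for all real $\xi$. In the remaining case either answer is valid.

The next theorem turns a board and a controller into an instance of the MCNFP.

**Theorem 4.1.** *Suppose that a board is constructed, and a controller runs, in time polynomial in $k$, and that $R$ and the nominal shifts are polynomially bounded. Then one can construct in polynomial time a strongly connected network, nondegenerate integer supplies and a spanning tree $T_0$ with the following property. Independent uniform costs on $[0,1]$ can be coupled with the noise of the board so that, with probability $1-o(1)$:*

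*(a) $T_0$ is dual feasible;*

*(b) for some offset $|C|\le3k$ there is a run of the controller with valid answers such that, if one of its queries has $P$ patterns, DNEPSA started from $T_0$ visits at least $P$ trees.*

*Proof.* We may assume that the controller always makes exactly $K$ queries, numbered $0,\dots,K-1$, and that query $0$ is static. Query $t$ is computed from the earlier answers by a circuit of NAND gates of polynomial size.

Together with the network we describe a tree for every time $\alpha$ in an interval $[0,\omega]$. The potentials will be continuous and satisfy (2.1) and $y\ge0$, and no arc will ever join $I_-$. Theorem 3.1 then shows that these are the trees visited by DNEPSA.

**Step 1 (Gates).** One node, the ground, has potential $0$, is the root of every tree, and balances the supplies. The other nodes form an ordered list of groups. Each node has an integer *local supply*, and its supply is the local supply times the weight of its group. The weights are chosen backwards, so that each exceeds the total absolute supply of all later groups.

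Suppose that the subtree of a node $v$ lies in the group of $v$ and in later groups. Then the sign of the flow on the parent arc of $v$ can be computed from the local supplies in the group of $v$ alone, provided the result is nonzero. We compute signs in this way, with one exception treated in Step 3.

A *min gate* $v$ is a group by itself. It has local supply $1$ and an arc $(v,u)$ for each of its inputs $u$. Its parent arc is one that minimizes $\pi_u+c_{vu}$. This arc has positive flow, $\pi_v=\min_u(\pi_u+c_{vu})$, and the other input arcs have $y\ge0$. Similarly, a *max gate* has local supply $-1$, arcs $(u,v)$, and $\pi_v=\max_u(\pi_u-c_{uv})$.

If we reverse the arc of a gate with one input, its flow is negative. By (2.1) we then obtain $\pi_v=\pi_u-c+\alpha$ or $\pi_v=\pi_u+c-\alpha$, respectively.

**Step 2 (Wires and clocks).** Let $\sigma$ be a large integer. We measure costs, potentials and time in units of $\sigma$, so that a single arc costs at most $1/\sigma$.

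A *wire* from $u$ to a gate is a path of $6\sigma^2$ arcs whose inner nodes are gates with one input. Given integers $p,q$, we use $|p|$ reversed arcs of the appropriate kind. We orient the remaining inner arcs so that the costs added along the wire outnumber those subtracted by $2q\sigma$. The wire then offers

$$\pi_u+p\alpha+q+\nu .$$

Its noise $\nu$ is a centered sum of $6\sigma^2$ independent uniform variables and has variance $1/2$. A standardized sum of $\ell$ such variables is within total variation distance $O(\ell^{-1/2})$ of the normal law [12]. Taking $\sigma$ much larger than the number of wires, we may therefore couple the noises with independent $N(0,1/2)$ variables so that all agree with probability $1-o(1)$. We may also assume that all $|\nu|\le k$. From now on, inputs arrive through wires unless a single arc is specified.

Time is divided into steps of a large length $\Lambda$. A *clock* is a continuous function, affine on each step, whose values at the ends of steps are multiples of $\Lambda$ in $[-40\Lambda,40\Lambda]$. For each step, take the minimum of the affine piece, the line of slope $100$ through its left end, and the line of slope $-100$ through its right end. The clock is the maximum of these minima. It is therefore computed, up to noise, by gates and wires from the ground.

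Signal levels below are stated up to an error of $\Lambda/10$, as arranged in Step 7. All clocks are nominally constant until time $30\Lambda$. The levels $10\Lambda$ and $-10\Lambda$ stand for true and false.

**Step 3 (Latches).** A *latch* evaluates and stores a NAND. It has a node $f$ with potential $-10\Lambda-\alpha$, a min gate $v$, and a single arc $(f,v)$, called the *fuse*. Initially the fuse is the parent arc of $v$. Its flow is negative, so $\pi_v=-10\Lambda$. The ordinary input of $v$ is the *trigger*

$$\max\{\min(\text{inputs of the latch})-10\Lambda,\ \text{clock}\}.$$

This clock equals $30\Lambda$, except for one dip to $-30\Lambda$.

If the trigger comes down to $\pi_v$, the fuse leaves the tree for good and $v$ follows the trigger. The reduced cost of the fuse is then at least $\alpha-21\Lambda>0$. This happens exactly when some input is false during the dip.

The output of the latch is a min gate $v'$ with two inputs. One is a single arc $(v',v)$. The other is a clock that equals $-40\Lambda$ until the dip is over and then rises to $10\Lambda$. Thus $v'$ follows this clock until the dip is over. It then settles at false if the fuse is intact, and at true otherwise.

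We will place $f$ before $v'$, and $v'$ before $v$. This is the only place where a node can hang from a later group. It happens only while $v$ hangs from $f$. The subtree of $v'$ has positive supply, so the flow on the fuse stays negative. For every node other than $v$, the hypothesis of Step 1 is unaffected.

**Step 4 (Stepper).** This group consists of a directed path $o^-=z_0,z_1,\dots,z_K$ of single arcs, excluding $o^-$, and of nodes $p_1,\dots,p_K$. Node $z_K$ has local supply $2K-1$. All the others have local supply $-2$.

Node $p_t$ has two incoming arcs, as a max gate does. One is the single arc $(z_K,p_t)$. The other ends a wire from the ground that offers $H(\tau_t-\alpha)$. The times $\tau_1<\dots<\tau_K$ are ends of steps, at least three steps apart, and the integer $H$ satisfies $H\Lambda>K\omega+20\Lambda$. We will always have $|\pi(o^-)|\le11\Lambda$.

In *state $t$*, the whole path is in the tree, $p_1,\dots,p_t$ hang from $z_K$, and the other $p_i$ hang from their wires. The $i$th path arc has local flow $2(t-i)+1$, which is negative exactly for $i>t$. If $C'$ is the cost of the path, then

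$$\pi(z_K)=L_t:=\pi(o^-)-C'+(K-t)\alpha .\tag{4.1}$$

The initial state is $0$. The passage from $t-1$ to $t$ takes place within one step of $\tau_t$. When $(z_K,p_t)$ first becomes tight, it replaces the $t$th path arc. In the resulting tree the $i$th path arc has local flow $2(t-i)$, and both arcs into $p_t$ have local flow $1$. Now $z_K$ follows the falling wire, and the omitted path arc has $y=\pi(z_K)-L_t$.

Whenever following the wire would give $\pi(z_K)<L_t$, we use the tree of state $t$ instead. By the choice of $H$, state $t$ is established by time $\tau_t+\Lambda$, and the other $p_i$ keep their parents meanwhile. Throughout the passage, $\pi(z_K)\ge L_t$.

**Step 5 (Comparator).** Let $o^*=\max\{\min(o^+,\chi_1),\chi_2\}$, where the clocks $\chi_1$ and $\chi_2$ rest at $-20\Lambda$ and $-30\Lambda$. Join $o^*$ to $z_K$ by a directed path of single arcs $e_0,\dots,e_K$, of total cost $C''$. Its inner nodes $r_0,\dots,r_{K-1}$ form a group and have local supply $-1$.

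In *state $t$*, the tree contains all these arcs except $e_t$. Arc $e_i$ then has local flow $t-i$. Summing reduced costs along the path gives

$$y(e_t)=C''-\pi(o^*)+\pi(z_K)-(K-t)\alpha .$$

The initial state is $0$. When $y(e_t)$ reaches zero, $e_t$ replaces $e_{t+1}$ and the state becomes $t+1$. We say that the comparator *fires*.

If the stepper is also in state $t$, then (4.1) gives

$$y(e_t)=\pi(o^-)-\pi(o^*)+C''-C'.\tag{4.2}$$

The terms in $\alpha$ cancel exactly, and the constant $C''-C'$ is the same for every $t$. This is what permits repeated comparisons of unlimited accuracy.

**Step 6 (Schedule).** A board edge into a min gate is implemented by a wire with the nominal shift, an auxiliary max gate, and a second wire. The other input of the auxiliary gate is a *control signal*, which enables the edge when false and disables it when true. Edges into max gates are implemented dually. Each edge thus has standard normal noise.

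The input of the board is a clock with values in $[-\Lambda,\Lambda]$. Board signals are at most $2\Lambda$ in absolute value while the controls encode a configuration, and at most $11\Lambda$ at all times.

Each control signal is $\max_t\min(\text{bit}_t,\text{window}_t)$. Here $\text{bit}_t$ is its required value in query $t$, given by a latch or, for $t=0$, by a constant. The clock $\text{window}_t$ is true while query $t$ is in use and false otherwise. Window $0$ is open from time $0$.

Round $t$ begins with the stepper and the comparator in state $t$. It has five consecutive parts.

1. Latches compute query $t$, one NAND at a time, and window $t$ replaces the previous window. Since $\pi(o^*)=-20\Lambda$, the right side of (4.2) stays positive.
2. The clock $\chi_1$ rises to $10\Lambda$, the input sweeps from $-\Lambda$ to $\Lambda$ and back, and $\chi_1$ returns. During the sweep, (4.2) equals $-M(\xi)$, where $C$ is $C'-C''$ plus the noise of two fixed wires. Before and after the sweep it is at least $-M(\xi)$. Hence whether the comparator fires is a valid answer.
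3. A latch reads $\pi(r_t)+10\Lambda$. If the comparator has not fired, $r_t$ is at the level of $o^-$ and the fuse survives. If it has fired, $r_t$ is at the level $-20\Lambda$ of $o^*$ and the fuse leaves the tree. The latch therefore stores the answer.
4. The clock $\chi_2$ rises to $10\Lambda$ and returns. This fires the comparator if it has not fired in this round.
5. The stepper passes to state $t+1$.

The comparator cannot fire twice in a round. Before part 5, $y(e_{t+1})$ exceeds the right side of (4.2) by $\alpha\ge30\Lambda$. During part 5 it is at least that right side, which is then positive.

The groups are ordered as follows: clocks and the nodes $f$; latch outputs; control signals; the board and $o^*$; the stepper; the comparator; triggers; the nodes $v$. Gates within each class are in topological order, and the inner nodes of a wire come just before the group it feeds. A latch output depends only on clocks and on whether its fuse survived an earlier dip. The potentials are therefore well defined by induction over time and over this order. They are continuous and piecewise affine.

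**Step 7 (Constants and starting tree).** Let $S$ be the number of wires and single arcs. It does not depend on $\Lambda$ or $\sigma$.

Evaluate all gates at time $0$, with the noises and the costs of single arcs set to zero. At each gate choose a winning input. Worsen by $3kS$ the shift of every other input that is within $3kS$ of it. Noise changes a signal by at most $kS$, so the chosen inputs also win with noise. They define a tree $T_0$ that does not depend on the costs. No wire of a board edge or from $o^+$ to $o^*$ is changed, because query $0$ is static and the margins there exceed $\Lambda$.

Choose $\Lambda$ so that $\Lambda/10$ exceeds the sum of $R$, $4kS^2$ and all absolute nominal shifts of the board. This justifies the stated signal levels. Then choose a polynomially bounded $\sigma$ large enough for Step 2 and for $C',C''\le1$. This gives $|C|\le3k$.

To make the network strongly connected, add a long directed path out of the ground and one into it, both made of gates with one input. Add arcs from the far end of the first path to all old nodes, and from all old nodes to the far end of the second. The old potentials are polynomially bounded on $[0,\omega]$. For sufficient polynomial lengths, with probability $1-o(1)$, the connecting arcs therefore have $y>0$ throughout.

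Finally, multiply all supplies by $n$, add $1$ at every node except the ground, and rebalance the ground. This preserves the signs of all the tree flows above. A nonempty set that avoids the ground now has a supply not divisible by $n$, so $b$ is nondegenerate.

Theorem 3.1 now applies. Different lists of winning edges during a sweep give different trees, which proves (b). □

## 5. Calibration of a noisy circuit

We now construct a board and a controller that reach a configuration with exponentially many patterns. Let $k$ be a large power of two, and put

$$R=10k^3,\qquad U=6k^3,\qquad D=k^3,\qquad \eta_h=2^{-h}k^{-2}\quad(0\le h\le k).$$

Logarithms in this section are binary, and constants in $O(\cdot)$ are absolute.

A *register* from one vertex to another consists of $k^4$ parallel *blocks* for every integer $q\in[-R,R]$. A block is a series connection of one edge of nominal shift $q$, then $k$ pairs of parallel edges, then one last edge. All nominal shifts except the first are zero.

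A *setting* of a register is a block together with a vector $\zeta\in\{0,1\}^k$ that selects one edge from each pair. Its value $\operatorname{val}$ is the sum of the $k+2$ true shifts. A setting has *level $h$* if $\zeta_i=0$ for $i>h$. Each register has a fixed *reference* setting with $q=0$ and $\zeta=0$.

The board has the ground $g_0$, gates $g_1,\dots,g_D$ of alternating types, and gates $a$ and $o^-$. There is a register from $g_i$ to $g_j$ for all $i<j$, and from every $g_i$ to $a$ and to $o^-$. One edge of nominal shift zero joins the input to $g_1$.

Five registers in series lead from $a$ to $o^+$: four *working registers* and a *unit register*. In the unit register we fix two settings, *high* and *low*, with $q=U/2$ and $q=-U/2$.

With probability $1-o(1)$ all noises are at most $k$ in absolute value, and we assume this. Put

$$\lambda=\frac{\operatorname{val}(\text{high})-\operatorname{val}(\text{low})}{U}=1+O(1/k),\qquad V=\frac{\operatorname{val}-\operatorname{val}(\text{reference})}{\lambda}.$$

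We call $V$ the *normalized value* of a setting. We also divide $M$ by $\lambda$, which changes no answer.

The first theorem shows that every target is approximated well by a setting that can be recognized from coarse information.

**Theorem 5.1.** *With probability $1-o(1)$, the following holds for every register, every $0\le h\le k$ and every real $|u|\le0.9R$. Some block has a setting of level $h$ with $|V-u|\le\eta_h$, while all its other settings of level $h$ have $|V-u|>2^{-h-3}$.*

*Proof.* Fix $v\in[-R,R]$ and a block with $|q-v|\le1$. The value of each of its settings is normal with mean $q$ and variance $k+2$. It lies within $\eta_h/4$ of $v$ with probability $\Omega(\eta_h/\sqrt k)$.

Condition on the edges of one setting. Any other setting uses a further edge, so it lies within $2^{-h-1}$ of $v$ with conditional probability at most $2^{-h}/\sqrt{2\pi}<2^{-h-1}$. With conditional probability at least $1/2$, no other setting of level $h$ does so.

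The resulting events for the $2^h$ settings are disjoint. The block therefore has such an isolated setting with probability $\Omega(2^h\eta_h/\sqrt k)=\Omega(k^{-5/2})$. All $k^4$ blocks with this $q$ fail with probability $\exp(-\Omega(k^{3/2}))$.

Take a union bound over the registers, the levels and the multiples $v$ of $\eta_h/4$. There are $2^kk^{O(1)}$ cases. For given $u$, use the multiple nearest to $\lambda u+\operatorname{val}(\text{reference})$. □

The rest of this section is deterministic. It assumes the conclusion of Theorem 5.1 and holds for every offset $|C|\le3k$ and all valid answers.

For $g\in\{g_1,\dots,g_D,a,o^-\}$, let $\lambda\theta_g$ be the reference value of the register from $g_0$ to $g$, and let $\theta_{g_0}=0$. The *normalized signal* of $g$ is $\text{signal}(g)/\lambda-\theta_g$. In terms of normalized signals, the register from $g$ to $g'$ adds $V+\rho_{gg'}$, where

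$$\rho_{gg'}=\operatorname{val}(\text{reference})/\lambda+\theta_g-\theta_{g'}=O(k^2).$$

Moreover, $M$ is the difference of the normalized signals of $a$ and $o^-$, plus a number $\mu$ that depends only on the settings of the last five registers.

A *table of level $h$* consists of the following data:

- settings of the last five registers with $|\mu|\le2^{-h}$;
- for every other register and every $u\in\{0,\pm2^{-1},\dots,\pm2^{-k-2}\}$, a setting with $|V+\rho-u|\le2^{-h}$.

The next theorem shows that a table provides both a long sweep and an exhaustive search.

**Theorem 5.2.** *Suppose that the controller has a table of level $h$, and let $1\le j\le h-4\log k$. Then it can form a configuration with $2^j$ patterns. It can also decide, with one query, whether a Boolean circuit with $j$ variables and $O(k^2)$ gates is satisfiable.*

*Proof.* Consider first the exact circuit with $P_0=\xi$, $Q_0=0$ and

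$$P_{i+1}=\max(P_i,Q_i)-2^{-i-2},\qquad Q_{i+1}=\min(P_i,Q_i)+2^{-i-2}\qquad(0\le i<j).$$

We have $P_i+Q_i=\xi$, and the differences $\delta_i=P_i-Q_i$ satisfy $\delta_{i+1}=|\delta_i|-2^{-i-1}$.

Given signs $\varepsilon_0,\dots,\varepsilon_{j-1}$, put $\delta_j=0$ and $\delta_i=\varepsilon_i(\delta_{i+1}+2^{-i-1})$. Backward induction gives

$$2^{-j}\le\varepsilon_i\delta_i\le2^{-i}-2^{-j}\qquad(i<j).\tag{5.1}$$

Thus every sign vector occurs, with margin $2^{-j}$, at the input $\xi=\delta_0\in[-1,1]$.

In the Boolean circuit, remove constants and move negations to the variables. This at most doubles its size. Replace variable $i$ by $P_i$, its negation by $Q_i$, AND by min, and OR by max. Call the output $F$, and put $F'=\max(P_j,Q_j)+2^{-j-2}$.

For a satisfying assignment, the corresponding input in (5.1) gives $F\ge\xi/2+2^{-j-1}$ and $P_j=Q_j=\xi/2$. Hence $F-F'\ge2^{-j-2}$.

Conversely, if $F>\xi/2$ at any real $\xi$, the literals whose signals exceed $\xi/2$ are consistent and extend to a satisfying assignment. For an unsatisfiable circuit we therefore have $F-F'\le-2^{-j-2}$ everywhere.

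Embed this circuit in $g_0,\dots,g_D$, with $P_0=g_1$ fed by the input. Feed $F$ to $a$ and $F'$ to $o^-$, and take all settings from the table. As the input traverses $[-R,R]$, the normalized signal of $g_1$ covers $[-1,1]$.

Minima and maxima do not enlarge errors. Every offer is thus within $(D+1)2^{-h}$ of its exact value, and $M$ is within $(2D+3)2^{-h}<2^{-j-2}$ of $F-F'$. The answer therefore decides satisfiability. By (5.1), the gates $P_1,\dots,P_j$ show all $2^j$ lists of winners. □

A *list of level $h$* for a register and a target $u$ is a set of polynomially many settings, all with $|V-u|\le2^{-h-3}$, and at least one with $|V-u|\le\eta_h$. The controller need not know which member is the accurate one. The next theorem shows that lists nevertheless permit measurements with accuracy $O(\eta_h)$.

**Theorem 5.3.** *Let $\eta=\eta_h$. Suppose that $h=0$, or that the controller can produce lists of level $h$ for all targets $|u|\le0.9R$ and can estimate the normalized value of any setting of a working register within $2^{-h}$. Then it can do the following with polynomially many lists, queries and further steps.*

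*(a) (Balancing.) Let a static configuration and two working registers $X,Y$ be given. Suppose that the normalized value of $Y$, and the normalized value $u^*$ of $X$ that would make $M=0$, are at most $0.8R$ in absolute value. Then the controller finds a setting of $X$ for which $0\le M<8\eta$.*

*(b) (Measuring.) Let $\kappa,\kappa'$ be static configurations in which the unit register and three working registers $X,Y,Z$ have their reference settings. Suppose that $M(\kappa)=O(k^2)$ and that $\Delta=M(\kappa')-M(\kappa)$ satisfies $|\Delta|\le2U$. Then the controller computes $\Delta$ with error $O(\eta)$.*

*Proof.* (a) Let $y_0$ be the given setting of $Y$, and write $M(x,y)$ for the value of $M$ under settings $x,y$ of $X,Y$.

For $h\ge1$, bisect $[-0.8R,0.8R]$, testing each midpoint with any member of its list. The number $u^*$ stays within $2^{-h-3}$ of the current interval. After $O(k)$ tests we know it within $2^{-h}$.

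Let $\mathcal X$ be the union of the lists for all multiples of $\eta$ within $2^{1-h}$ of this estimate. Define $\mathcal Y$ in the same way around the estimate of $V(y_0)$. For $h=0$, let $\mathcal X$ and $\mathcal Y$ consist of all settings of level $0$, and use Theorem 5.1. In both cases there are $x^*\in\mathcal X$ and $y^*\in\mathcal Y$ with

$$0<M(x^*,y_0)<4\eta,\qquad -8\eta<V(y^*)-V(y_0)<-4\eta .$$

Among the $x\in\mathcal X$ with $M(x,y_0)\ge0$, choose one that minimizes the number of $y\in\mathcal Y$ with $M(x,y)\ge0$. Suppose that $M(x,y_0)\ge8\eta$. Then every $y$ counted for $x^*$ is counted for $x$, and $y^*$ is counted for $x$ only. This contradicts the choice of $x$.

(b) Start from $\kappa$, set the unit register high, and balance with $X$. Call the result the *base*. Now make the change from $\kappa$ to $\kappa'$ and query. Suppose that the answer is $1$, so that $\Delta\ge-8\eta$. In the other case $\Delta<0$, and we use the same procedure with high and low interchanged and all signs reversed.

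At stage $i$ we have a change of the base that adds $t_i$ to $M$ and involves neither $Z$ nor the unit register. Initially $t_0=\Delta$. Apply this change and proceed as follows.

1. Set the unit register low and let $\epsilon_i\in\{0,1\}$ be the answer to the query. If $\epsilon_i=0$, set it high again.
2. Balance with $Z$, and then return everything except $Z$ to the base.
3. Balance with $X$ and record the setting. Return $X$ to the base, balance with $Y$, and record that setting.

The two recorded settings form the next change. Each adds $t_i-\epsilon_iU+O(\eta)$ to $M$, so

$$t_{i+1}=2(t_i-\epsilon_iU)+O(\eta).$$

By induction, $t_i$ is within $O(2^i\eta)$ of $[0,2U]$. Stop at the first $r$ with $2^r\eta\ge c_0R$, where $c_0>0$ is a sufficiently small absolute constant.

Until then, the normalized values of $X$, $Y$ and $Z$ stay within $R/10$ of $[-U/2,U/2]$, $[0,U]$ and $[-U,0]$, respectively. Since $U=0.6R$, part (a) applies each time. Finally, $r=O(k)$ and

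$$\Delta=U\sum_{i<r}\epsilon_i2^{-i}+2^{-r}t_r+O(\eta)=U\sum_{i<r}\epsilon_i2^{-i}+O(\eta).\qquad□$$

We now close the loop. Searching produces lists, lists improve the measurements, and better measurements allow a larger search.

**Theorem 5.4.** *There is a controller with running time polynomial in $k$ such that, with probability $1-o(1)$ over the noise, for every offset $|C|\le3k$ and all valid answers, its last query has $2^k/k^4$ patterns.*

*Proof.* The controller works in stages $h=0,\dots,k$. At the end of stage $h$ it has stored:

- for every block outside the unit register, an affine function $\widehat V$ of $\zeta$, with coefficients of $O(k)$ bits, such that $|\widehat V-V|\le2^{-h-6}$;
- if $h\ge1$, a table of level $h$.

*Lists.* Let $h\ge1$, and let $u$ be a target with $O(k)$ bits. For every block of the register, use the estimate from stage $h-1$ to look for a setting of level $h$ with

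$$|\widehat V-u|\le2^{-h-4}.\tag{5.2}$$

This condition is a Boolean circuit with $h$ variables and $O(k^2)$ gates. The controller enumerates the values of $\min\{h,4\log k+1\}$ variables itself. It handles any remaining variables by Theorem 5.2 with the stored table of level $h-1$. By fixing variables one at a time, it finds a solution whenever there is one.

Keep one solution from each block that has one. Since $|\widehat V-V|\le2^{-h-5}$, all of them satisfy $|V-u|\le2^{-h-3}$. In the block provided by Theorem 5.1, the accurate setting satisfies (5.2) and no other setting of level $h$ does. We have thus produced a list of level $h$, and Theorem 5.3 is available. At stage $0$ it is available without lists.

*Estimates.* Each register lies on a route of $O(1)$ registers from the ground to an output. Enable such a route, and a shortest route to the other output, with reference settings. Then $M=O(k^2)$.

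By Theorem 5.3(b), measure the effect of changing the register to each setting in which $\zeta$ is zero or a unit vector. A working register is measured with the other three. These effects equal $\pm V$ and have absolute value at most $1.1R<2U$.

Within a block, $V$ is affine in $\zeta$. Interpolation therefore gives a new $\widehat V$ with error $O(k\eta_h)=O(2^{-h}/k)\le2^{-h-6}$.

*Table.* Let $h\ge1$. We have $\rho_{g_0g'}=0$. For $g\neq g_0$, the number $\rho_{gg'}$ is, up to a known sign, the change of $M$ when the route $g_0\to g'$ is replaced by $g_0\to g\to g'$, with reference settings.

Measure it by Theorem 5.3(b), obtaining $\widehat\rho$. For each required $u$, store any member of a list for the target $u-\widehat\rho$. Its error is at most $2^{-h-3}+O(\eta_h)\le2^{-h}$.

Next, feed $a$ and $o^-$ directly from the ground with reference settings, so that $M=\mu$. Balancing gives $|\mu|<8\eta_h\le2^{-h}$. This completes the table.

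Each stage uses only the stored data of the preceding stage. Its running time is therefore bounded by one fixed polynomial in $k$, and we impose this bound for exceptional noise as well. After stage $k$, the controller submits the configuration of Theorem 5.2 with $j=k-4\log k$. □

## 6. Complexity of DNEPSA with random costs

The main result follows by combining the last two sections.

**Theorem 6.1.** *There is a constant $\gamma>0$ with the following property. For every sufficiently large $n$, one can construct in time polynomial in $n$ a strongly connected network on $n$ nodes, nondegenerate integer supplies and a spanning tree $T_0$. If the arc costs are independent and uniform on $[0,1]$, then with probability $1-o(1)$ the tree $T_0$ is dual feasible and DNEPSA, started from $T_0$, performs at least $2^{n^\gamma}$ iterations.*

*Proof.* Apply Theorem 4.1 to the board and the controller of Section 5. The network has at most $k^B$ nodes, for an absolute constant $B$.

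Given $n$, let $k$ be the largest power of two with $k^B\le n$. Lengthen the two paths in Step 7 until there are exactly $n$ nodes. With probability $1-o(1)$, the conclusions of Theorems 4.1 and 5.4 both hold, and DNEPSA visits at least $2^k/k^4$ trees. Since $k>n^{1/B}/2$, any $\gamma<1/B$ will do. □

In particular, when the starting tree is part of the instance, the smoothed number of iterations of DNEPSA in the model of [1] is not bounded by any polynomial in $n$ and $\phi$.

## 7. A variant with polynomial expected complexity

The construction relies on the rule that an arc never returns to $I_-$. We now remove that rule.

Let $I_0=I_-(T_0)$. The *reversible variant* starts at $\alpha=0$ and maintains

$$y_e\ge0\quad(e\in A),\qquad y_e\le\alpha\quad(e\in I_0).\tag{7.1}$$

It raises $\alpha$ until a nonbasic arc $e$ is about to violate (7.1). If $y_e=0$, it sends flow around the cycle in the direction of $e$, as DNEPSA does. If $y_e=\alpha$, it sends flow in the opposite direction, so that $e$ enters with negative flow. In both cases, the first tree arc whose flow becomes zero leaves.

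The total negative flow $\sum_e\max(-x_e,0)$ decreases at rate $-d_e>0$ in the first case and at rate $d_e-1>0$ in the second. Hence a leaving arc exists and, for nondegenerate supplies, no tree is repeated.

The variant stops with an optimal tree when $I_-=\emptyset$. If instead $\alpha$ can grow without bound while $I_-\neq\emptyset$, the dual objective is unbounded and the problem is infeasible.

The proof of the next theorem adapts the idea of [1] of revealing all costs but one.

**Theorem 7.1.** *Fix a network, nondegenerate supplies and a spanning tree $T_0$. Let the costs be independent, with values in $[0,1]$ and densities at most $\phi$. Count zero iterations if $T_0$ is not dual feasible. Then the expected number of iterations of the reversible variant is at most $2\phi mn(1+\ln n)$.*

*Proof.* Fix an arc $e$ and generic values of all the other costs. For a tree $T$ with $e\notin T$ and $I_-(T)\subseteq I_0$, let $E(T)$ be the interval of times at which $\pi^T(\alpha)$ satisfies (7.1) on all arcs except $e$. This interval does not depend on $c_e$.

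For $\alpha\in E(T)$, complementary slackness shows that the flow of $T$ minimizes

$$\sum_f c_fx_f+\alpha\sum_{f\in I_0}\max(-x_f,0)$$

in $G-e$, where negative flow is allowed on $I_0$ only. By nondegeneracy, $\pi^T(\alpha)$ is the unique normalized optimal dual solution.

Suppose that $E(T)$ and $E(T')$ share an interval of positive length. An arc $f\in T'\setminus T$ would then have $y_f\equiv0$ or $y_f\equiv\alpha$ there. This gives $s_f=0$ for $T$, contrary to genericity. Hence the intervals $E(T)$ have disjoint interiors.

Consider one of the two ways in which $e$ can enter from $T$. The time of entry is $-s_e/d_e$ or $-s_e/(d_e-1)$, and it must belong to $E(T)$. Let $q$ be the absolute value of the denominator, so that $1\le q\le n$.

As a function of $c_e$, this time has density at most $\phi q$. Since $|s_e|\le n$, it is at most $n/q$. The probability of this pivot is therefore at most

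$$\phi\int_{E(T)\cap[0,n]}\min\{n,n/\alpha\}\,d\alpha .$$

The sum over all $T$ is at most $\phi n(1+\ln n)$. Summing over the arcs and the two ways of entering completes the proof. □

The same count applies with any fixed set $I$ in place of $I_0$. It bounds the expected number of iterations that DNEPSA performs while $I_-=I$. A run passes through at most $n$ such sets, so the long runs of Theorem 6.1 arise because the algorithm selects, in response to the costs, an exceptional one.

## 8. Conclusions and future work

Independent uniform costs do not make DNEPSA polynomial on all networks and starting trees. Its irrevocable removals from $I_-$ store enough information to cancel the randomness. Making them reversible requires one additional ratio test and gives a polynomial smoothed bound for every fixed start and all nondegenerate supplies.

Three questions remain open. The exponent $\gamma$ given by our construction is small, and we have not tried to optimize it. Our starting tree is part of the instance, and we do not know whether the lower bound persists when DNEPSA starts from a shortest path tree. Finally, our results do not decide whether the estimate $O(n\log m)$ of [7] is correct for the random generator used there.
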